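# A Necessary and Sufficient Separation Principle for Analytic Systems on Compact Sets, with Application to Inertial Navigation

Claude

*Autonomous unpublished manuscript*

## Abstract

A separation principle is a guarantee that a stabilising state feedback remains stabilising when the state is replaced by an observer's estimate. The classical nonlinear principles require observability, which a position-aided Inertial Navigation System (INS) loses when the vehicle hovers. This paper determines exactly when a separation principle holds for a real-analytic plant, sensor and feedback on a prescribed compact set of initial conditions. Call a state and an estimate *self-confirming* if the loop closed on the uncorrected estimate never produces an output error. We prove that a stabilising observer exists if and only if the target is uniformly asymptotically stable along self-confirming motions. No observability or excitation is assumed, and the feedback is not modified. The observer we construct is time-varying and resets its estimate by solving nonconvex fitting problems. It achieves exact convergence without noise, and it tolerates all sufficiently small noise without knowing its level. When the compact set is subanalytic, exponential convergence of the self-confirming motions carries over to the closed loop, with a power-law noise gain. As an application, a rate-controlled multirotor with unknown but bounded gyroscope bias, thrust vector and constant wind force is brought exponentially to hover, from any prescribed compact subset of an almost-global basin, using only its distance to the set-point as an aiding measurement.

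## 1 Introduction

The estimates of an Inertial Navigation System (INS) are usually passed to a controller. The controller determines the motion, and the motion determines what the INS can observe. Hover is the standard example of the resulting difficulty: a multirotor at rest cannot determine its heading from inertial and position measurements, yet it needs that heading to correct a position error. Convergence theorems that assume an exciting motion therefore do not cover the closed loop at its main operating point.

Nonlinear INS observers now have strong guarantees on exciting motions. Van Goor, Hamel and Mahony [1] obtained almost-global convergence for a bias-free INS aided by Global Navigation Satellite System (GNSS) position, on bounded and persistently exciting trajectories. Their design starts from the behaviour of the observer with its corrections switched off, and then adds correction terms that do not interfere with one another. Van Goor and Mahony [2] characterised the systems that admit such synchronous models, and Berkane [3] surveyed the area. A single range measurement was treated in [4], using uniform observability and an additional vector measurement. In closed loop, Roberts and Tayebi [5] regulated position with inertial and GNSS measurements, including a magnetometer.

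The general theory of output feedback has a similar limitation. Teel and Praly [6] and Atassi and Khalil [7] proved semi-global separation principles for systems that are observable uniformly in the input. The recent principle of Gokhale *et al.* [8] assumes a contracting observer. Under weaker hypotheses, the known general results redesign the controller. Sontag [9] characterised the analytic systems that can be regulated by an abstract controller with exact output data. Coron [10] obtained local stabilisation with time-varying laws. Shim and Teel [11] alternated a distinguishing input with a control phase to obtain semi-global practical stability. Brivadis *et al.* [12] studied targets at which observability is lost, and gave necessary conditions along with solutions for particular classes of systems. Table 1 summarises these results.

**Table 1.** Qualitative comparison of general output feedback results.

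| Result | Hypothesis on the output | Given feedback used unchanged? | Conclusion |
|---|---|---|---|
| High gain [6, 7] | Uniform observability | Yes, up to saturation | Semi-global, asymptotic |
| Sontag [9] | Detectability-type conditions, analytic plant | No | Regulation with exact data |
| Coron [10] | Local observability-type condition | No | Local |
| Shim and Teel [11] | Observability under some input | No | Semi-global, practical |
| Karafyllis *et al.* [15] | Measured state, linear unknown parameters | Yes | Global regulation with exact data |
| This paper | A necessary condition, analytic plant and feedback | Yes | Asymptotic on a prescribed compact set, robust to small noise |

Several ideas used below come from adaptive control. Borkar and Varaiya [13] observed that an estimate in closed loop may settle on a wrong model that correctly predicts the effect of its own controller. We borrow the term *self-confirming* from game theory [17]. Morse [14] identified the behaviour of a loop with zero tuning error as the basic obstruction to adaptation, and our necessary condition is a nonlinear analogue of his tunability. Karafyllis, Kontorinaki and Krstic [15] regulated systems with unobservable parameters by resetting to a model consistent with the data. Ho *et al.* [16] bounded the mistakes of consistent models by a packing number, for discrete-time systems with measured state. A packing argument of this kind appears in Lemma 5.1.

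In this paper we ask which state feedbacks can be implemented with an observer at all. As in [1], we first switch the corrections off. If the uncorrected estimate happens to reproduce the measurements, no observer will change it, so all such motions must already converge. We show that, for analytic systems on compact sets, there is no other obstruction. The contributions are:

1. A necessary and sufficient condition for an analytic feedback to admit a stabilising observer on a prescribed compact set (Theorem 6.1). A single observer gives both exact asymptotic stability and robustness to small noise of unknown level. Exponential convergence is inherited when the compact set is subanalytic.
2. A nonlinear counterpart of the linear theorem that stabilisability and detectability suffice. For an analytic, input-output-to-state stable plant, every analytic feedback that stabilises the origin and vanishes there admits such an observer on each compact subset of its basin (Corollary 6.2).
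3. A proof that, for a rate-controlled multirotor with uncertain parameters, the condition holds for every analytic feedback that stabilises hover, provided that the sensors determine the distance to the set-point (Theorem 7.1).

To our knowledge, this is the first separation principle for general analytic systems whose hypothesis is also necessary. It is an existence result: the observer solves nonconvex problems, and the noise level that the proof certifies may be very small.

Section 2 fixes notation and Section 3 poses the problem. Section 4 studies the uncorrected closed loop. The observer is constructed in Section 5 and analysed in Section 6. Section 7 treats inertial navigation, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Notation and Comparison Functions

The Euclidean norm is written $|\cdot|$, and $\Omega^\times v=\Omega\times v$ for $\Omega,v\in\mathbb R^3$. Pairs $z=(\xi,\hat\xi)$ carry the norm $\max\{|\xi|,|\hat\xi|\}$. For a nonempty compact set $A$, write
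$$
|\xi|_A=\operatorname{dist}(\xi,A),\qquad |z|_A=\max\{|\xi|_A,|\hat\xi|_A\}.
$$
The comparison classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning. A function $\beta\in\mathcal{KL}$ is *of exponential type* if $\beta(s,t)=Ms^ae^{-\lambda t}$ for some $M,a,\lambda>0$.

We use two standard facts without further comment. A $C^1$ map on an open set is Lipschitz on every compact subset. An asymptotically stable compact set has an open basin, and the distance to it obeys a $\mathcal{KL}$ bound from every compact subset of that basin.

### 2.2 Analytic Functions

Throughout, analytic means real analytic. The following results are needed only for the convergence rates.

**(F1)** [19, §5.7] On any compact subset of a complex manifold, the common zero set of a family of holomorphic functions on that manifold equals the common zero set of a finite subfamily.

**(F2)** (Łojasiewicz inequality [20, Theorem 6.4]) Let $\phi_1,\phi_2$ be continuous subanalytic functions on a compact subanalytic set, with $\phi_2^{-1}(0)\subset\phi_1^{-1}(0)$. Then $|\phi_1|\le C|\phi_2|^a$ for some $C,a>0$.

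Semialgebraic sets are subanalytic, and so is the distance function to a compact subanalytic set [20].

## 3 Problem Description

Let $\mathcal O\subset\mathbb R^n$ be open. Consider the plant and feedback
$$
\dot\xi=F(\xi,u)+w,\qquad y=h(\xi)+\nu,\qquad u=\kappa(\hat\xi), \tag{1}
$$
where $F:\mathcal O\times\mathbb R^{n_u}\to\mathbb R^n$, $h:\mathcal O\to\mathbb R^{n_y}$ and $\kappa:\mathcal O\to\mathbb R^{n_u}$ are analytic.

The state belongs to a known set $\mathcal M\subset\mathcal O$ that is closed in $\mathbb R^n$ and invariant under $\dot\xi=F(\xi,u)$ for every input. This accommodates rotation matrices and unknown constant parameters. The signals $w,\nu$ are measurable and such that the state remains in $\mathcal M$. We say that the *noise level* is $\sigma$ if $|w(t)|,|\nu(t)|\le\sigma$ for all $t$.

The *target* is a nonempty compact set $A\subset\mathcal M$. The initial state and the initial estimate lie in a prescribed compact set $\mathcal X\subset\mathcal M$ that contains a neighbourhood of $A$ in $\mathcal M$.

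An *observer* is any causal rule that produces an estimate $\hat\xi(t)\in\mathcal M$ from $\hat\xi(0)$ and the past of $(u,y)$, and that has the *internal model property*: in the absence of noise, an exact initial estimate remains exact. Luenberger observers, extended Kalman filters and the observer of [1] all have this property. The signal $y-h(\hat\xi)$ is called the *innovation*.

The problem is to decide whether some observer makes the target asymptotically stable for (1), from all initial pairs in $\mathcal X^2$. The estimate is not required to converge to the state, since this may be impossible.

## 4 The Uncorrected Closed Loop

When the estimate is propagated by the model alone and there is no noise, the pair $z=(\xi,\hat\xi)$ obeys
$$
\dot z=G(z):=\big(F(\xi,\kappa(\hat\xi)),\;F(\hat\xi,\kappa(\hat\xi))\big). \tag{2}
$$
Let $\Phi_t$ denote the flow of $G$. Define the output error and its Lie derivatives by
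$$
E_0(z)=h(\xi)-h(\hat\xi),\qquad E_{j+1}(z)=\mathrm DE_j(z)\,G(z).
$$

**Definition 4.1.** A pair $z\in\mathcal X^2$ is *self-confirming* if $E_0(\Phi_t(z))=0$ for as long as the solution exists. The set of such pairs is denoted $\mathcal Z$. The loop (1) is *detectable on $\mathcal X$* if the solutions of (2) starting in $\mathcal Z$ exist for all $t\ge0$ and, for some $\beta_0\in\mathcal{KL}$,
$$
|\Phi_t(z)|_A\le\beta_0(|z|_A,t)\qquad\text{for all } z\in\mathcal Z,\ t\ge0. \tag{3}
$$

The diagonal of $\mathcal X^2$ lies in $\mathcal Z$, so (3) includes the requirement that $\kappa$ is a stabilising state feedback. If the plant is observable under every input, then $\mathcal Z$ is the diagonal and nothing more is required. For a linear plant with a stabilising linear feedback, a pair is self-confirming exactly when $\xi-\hat\xi$ lies in the unobservable subspace, and (3) is ordinary detectability.

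The size of an initial pair will be measured by
$$
\|z\|:=|z|_A+\operatorname{dist}(z,\mathcal Z).
$$
The second term is at most $|\xi-\hat\xi|$, and $\|z\|\le2|z|_A$ when $A$ is a point. For larger targets this term is needed. For example, a hovering vehicle with a wrong bias estimate must move before the error can be seen.

The first lemma shows that finitely many derivatives at a single instant certify that a pair is nearly self-confirming.

**Lemma 4.2.** *The set $\mathcal Z$ is compact. For every $\eta\in(0,1/2]$ there exist $q\in\mathbb N$ and $\varepsilon>0$ such that, for all $z\in\mathcal X^2$,*
$$
\max_{j\le q}|E_j(z)|\le\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal Z)\le\eta/2 .
$$
*If $\mathcal X$ is subanalytic, one may take $\varepsilon=\eta^{Q_0}$, with $q$ and $Q_0\ge1$ independent of $\eta$.*

*Proof.* The function $t\mapsto E_0(\Phi_t(z))$ is analytic, and its $j$th derivative at zero is $E_j(z)$. Hence $\mathcal Z$ is the common zero set of all the $E_j$ in $\mathcal X^2$, and it is compact. The compact sets
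$$
\{z\in\mathcal X^2 : |E_j(z)|\le1/q\text{ for all }j\le q\}
$$
decrease to $\mathcal Z$ as $q\to\infty$. One of them therefore lies in the $\eta/2$-neighbourhood of $\mathcal Z$.

The maps $G$ and $E_0$ extend holomorphically to a complex neighbourhood of $\mathcal X^2$, and every $E_j$ extends to that same neighbourhood. By (F1), there is a $q$ such that $E_0,\dots,E_q$ already define $\mathcal Z$. If $\mathcal X$ is subanalytic, (F2) gives $\operatorname{dist}(z,\mathcal Z)\le C\max_{j\le q}|E_j(z)|^a$ on $\mathcal X^2$. Since $\eta\le1/2$, any sufficiently large $Q_0$ has the stated property. ∎

The second lemma shows that a nearly self-confirming pair can be left uncorrected for a long time.

**Lemma 4.3.** *Suppose that the loop is detectable on $\mathcal X$. There exist $L\ge1$ and $r\in(0,1/2]$ with the following property. Let $z^0\in\mathcal Z$, let $|z(0)-z^0|\le\eta$ and $\sigma\le\eta$, and suppose that $\mu:=Le^{LT}\eta\le r$. Then the solution of (1) with $\dot{\hat\xi}=F(\hat\xi,u)$ exists on $[0,T]$ and satisfies*
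$$
|z(t)|_A\le\beta_0(|z^0|_A,t)+\mu,\qquad |y(t)-h(\hat\xi(t))|\le\mu .
$$

*Proof.* By (3), the solutions of (2) starting in $\mathcal Z$ all remain in one compact subset of $\mathcal M^2$. Choose $r\le 1/2$ so that the closed $2r$-neighbourhood of this set lies in $\mathcal O^2$. Let $L-1$ be a Lipschitz constant of $G$ and $E_0$ on that neighbourhood. While $z(t)$ remains there, Gronwall's inequality gives
$$
|z(t)-\Phi_t(z^0)|\le(1+t)e^{(L-1)t}\eta\le e^{Lt}\eta\le r .
$$
Thus $z(t)$ does not leave the neighbourhood before time $T$, and the first claim follows from (3). Since $E_0(\Phi_t(z^0))=0$, the innovation $E_0(z)+\nu$ has norm at most $(L-1)e^{Lt}\eta+\eta\le\mu$. ∎

## 5 Observer Design

### 5.1 Observer Architecture

The estimate follows the internal model $\dot{\hat\xi}=F(\hat\xi,u)$, apart from resets. Resets occur only during short *correction stages* $S_0,S_1,S_2,\dots$ of increasing precision, which are defined in Section 5.2.

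The stages are run on a fixed schedule. Let $B_{-1}$ be a unit interval of time without resets. Given positive integers $n_k$, define the *blocks*
$$
B_k=S_k\,\underbrace{B_{k-1}\cdots B_{k-1}}_{n_k\text{ copies}},\qquad k\ge0, \tag{4}
$$
where juxtaposition means succession in time. Starting at $t=0$, the observer executes
$$
B_0\,B_1\,B_2\cdots . \tag{5}
$$
Write $|B_k|$ for the duration of $B_k$, and let $t_k=\sum_{j<k}|B_j|$ be the time at which $B_k$ first begins. Every bounded interval contains finitely many stages.

This schedule is what removes the need to know the noise level. A fine stage may be misled by noise, but it is brief and may only select estimates close to the target. It is also followed at once by all the coarser stages. The first stage that is adequate for the actual noise repairs the estimate, and the stages after it find nothing to correct.

### 5.2 Design of Individual Correction Stages

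A stage is specified by a compact set of candidates $\mathcal C\subset\mathcal X$, a duration $\delta\in(0,1]$ and an integer $q$. Let $N$ be the largest number of points of $\mathcal X$ whose pairwise distances exceed $\delta$. Define the step length and the *tolerance* by
$$
\tau=\delta/N,\qquad \rho=\tau^{q+1}.
$$

Measure time from the start of the stage. For $\theta\in\mathcal M$, let $\zeta_\theta$ solve
$$
\dot\zeta=F(\zeta,u(t)),\qquad \zeta(0)=\theta,
$$
where $u$ is the input actually applied. Say that $\theta$ *fits at step $i$* if $\zeta_\theta$ exists on $[0,i\tau]$ and $|y-h(\zeta_\theta)|\le\rho$ there. A point that fits at one step also fits at all earlier steps.

Let $\theta_1$ be the incoming estimate. During step $i=1,\dots,N$, which is the interval $[(i-1)\tau,i\tau)$, the estimate is $\hat\xi=\zeta_{\theta_i}$. At the end of the step, the first applicable rule below is used.

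- **Accept.** If some $\theta\in\mathcal C\cup\{\theta_1\}$ with $|\theta-\theta_i|\le\delta$ fits at step $i$, keep $\theta_i$ for the rest of the stage.
- **Reset.** If $i<N$ and some point of $\mathcal C$ fits at step $i$, let $\theta_{i+1}$ be any such point.
- **Abandon.** Keep $\theta_i$ for the rest of the stage.

Each candidate is thus tested only under the input that it asks for itself. The stage makes no attempt to identify the state.

**Lemma 5.1.** *For every $\eta\in(0,1/2]$ there exist $\delta$, $q$ and $\sigma^*\in(0,1]$, independent of $\mathcal C$, such that the following hold in closed loop.*

1. *If the innovation has norm at most $\rho$ on the first step, including its endpoint, then the stage makes no reset. This holds from any initial pair.*
2. *If $z(0)\in\mathcal X^2$ and $\sigma\le1$, then throughout the stage $\xi$ stays within $\eta$ of $\xi(0)$, and $\hat\xi$ stays within $\eta$ of $\mathcal C\cup\{\hat\xi(0)\}$.*
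3. *If $z(0)\in\mathcal C^2$ and $\sigma\le\sigma^*$, then $\operatorname{dist}(z(\delta),\mathcal Z)\le\eta$.*
4. *If $\mathcal X$ is subanalytic, the parameters can be chosen so that $\rho,\sigma^*\ge\eta^Q$, where $Q\ge1$ is independent of $\eta$.*

*Proof.* Take $q$ and $\varepsilon$ from Lemma 4.2. The letter $C$ denotes constants that depend on $F,h,\kappa,\mathcal X$ and $q$, but not on $\delta$ or $\mathcal C$.

**Proof of item 1:** The point $\theta_1$ fits at step 1, so it is accepted with $\theta=\theta_1$.

**Proof of item 2:** Fix a compact neighbourhood $\mathcal X'\subset\mathcal O$ of $\mathcal X$ in $\mathbb R^n$. The estimate always lies on one of the curves $\zeta_\theta$ with $\theta\in\mathcal X$. As long as these curves and $\xi$ remain in $\mathcal X'$, the input lies in $\kappa(\mathcal X')$ and their speeds are at most $C$. Hence, for $\delta\le1/C$, they remain in $\mathcal X'$ throughout the stage, and
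$$
|\xi(t)-\xi(0)|\le C\delta,\qquad |\zeta_\theta(t)-\theta|\le C\delta\qquad(\theta\in\mathcal X,\ 0\le t\le\delta). \tag{6}
$$
The claim follows when $C\delta\le\eta$.

**Proof of item 3:** Let $\theta^*=\xi(0)\in\mathcal C$. Gronwall's inequality gives $|\xi-\zeta_{\theta^*}|\le C\sigma$, and so $|y-h(\zeta_{\theta^*})|\le C\sigma$. With $\sigma^*=\rho/C$, the point $\theta^*$ fits at every step.

We first show that some candidate is accepted. Suppose not. Then a reset occurs at each of the steps $1,\dots,N-1$. For $j>i$, both $\theta_j$ and $\theta^*$ belong to $\mathcal C$ and fit at step $i$. Since $\theta_i$ was not accepted, both are more than $\delta$ away from it. Thus $\theta_1,\dots,\theta_N,\theta^*$ are $N+1$ points of $\mathcal X$ whose pairwise distances exceed $\delta$. This contradicts the definition of $N$.

Let $\theta_i$ be the accepted candidate, and let $\theta$ be the fitting point in the acceptance rule. During step $i$ the input is $\kappa(\zeta_{\theta_i})$. Therefore both $(\zeta_{\theta^*},\zeta_{\theta_i})$ and $(\zeta_\theta,\zeta_{\theta_i})$ solve (2) on that step. It follows that $\phi:=h(\zeta_{\theta^*})-h(\zeta_\theta)$ is smooth there, with
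$$
\phi^{(j)}=E_j(\zeta_{\theta^*},\zeta_{\theta_i})-E_j(\zeta_\theta,\zeta_{\theta_i}). \tag{7}
$$
In particular $|\phi^{(q+1)}|\le C$. Moreover $|\phi|\le2\rho=2\tau^{q+1}$, because $\theta^*$ and $\theta$ both fit. By Lemma A.1, at the start of step $i$,
$$
|\phi^{(j)}|\le C\tau^{q+1-j}\le C\delta\qquad(j\le q).
$$
By (6) and $|\theta-\theta_i|\le\delta$, the two pairs in (7) are within $C\delta$ of $(\theta^*,\theta_i)$ and $(\theta_i,\theta_i)$, respectively. Since $E_j(\theta_i,\theta_i)=0$, we obtain
$$
\max_{j\le q}|E_j(\theta^*,\theta_i)|\le C\delta .
$$

Choose $\delta=\min\{\varepsilon,\eta\}/C'$ with $C'$ sufficiently large. Then $(\theta^*,\theta_i)$ is within $\eta/2$ of $\mathcal Z$ by Lemma 4.2. The final pair $z(\delta)=(\xi(\delta),\zeta_{\theta_i}(\delta))$ is within $\eta/2$ of $(\theta^*,\theta_i)$ by (6).

**Proof of item 4:** In this case $q$, and hence every constant above, is independent of $\eta$. We have $\delta=\eta^{Q_0}/C'$, and a volume comparison gives $N\le C\delta^{-n}$. Thus $\rho=(\delta/N)^{q+1}$ and $\sigma^*=\rho/C$ are bounded below by a constant times a fixed power of $\eta$. The constant can be absorbed into the power because $\eta\le1/2$. ∎

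The acceptance rule also shows that the architecture has the internal model property, since an exact estimate has zero innovation and is never reset.

## 6 Observer Analysis

The following theorem is the main result.

**Theorem 6.1.** *Let $F,h,\kappa$ be analytic, and let the compact target $A$ and its compact neighbourhood $\mathcal X\subset\mathcal M$ be as in Section 3.*

1. *Suppose that, for some observer and some $\beta\in\mathcal{KL}$, every noise-free solution of (1) with $z(0)\in\mathcal X^2$ satisfies $|z(t)|_A\le\beta(\|z(0)\|,t)$ on its interval of existence. Then the loop is detectable on $\mathcal X$, with $\beta_0=\beta$.*
2. *Conversely, suppose that the loop is detectable on $\mathcal X$. Then there exist parameters for the observer of Section 5, a number $\sigma_0>0$, and functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with the following property. Every solution of (1) with $z(0)\in\mathcal X^2$ and noise level $\sigma\le\sigma_0$ exists for all $t\ge0$ and satisfies*
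$$
|z(t)|_A\le\beta(\|z(0)\|,t)+\gamma(\sigma). \tag{8}
$$
*The parameters do not depend on $\sigma$.*
3. *If, in item 2, $\mathcal X$ is subanalytic and $\beta_0$ is of exponential type, then one may take $\beta$ of exponential type and $\gamma(\sigma)=M\sigma^a$ for some $M,a>0$.*

**Proof of item 1:** Let $z^0\in\mathcal Z$ and $(\xi,\hat\xi)=\Phi_t(z^0)$. The signals $u=\kappa(\hat\xi)$ and $y=h(\xi)=h(\hat\xi)$ are also those of a noise-free plant started at $\hat\xi(0)$. By the internal model property, the observer responds to them with the estimate $\hat\xi$. Hence $\Phi_t(z^0)$ is a solution of the closed loop.

Since $\|z^0\|=|z^0|_A$, this solution satisfies (3) with $\beta_0=\beta$ while it exists. It therefore remains in a compact subset of $\mathcal M^2$, and exists for all $t\ge0$.

**Proof of item 2:** We choose the parameters and then proceed in four steps.

Take $L$ and $r$ from Lemma 4.3, and fix any $\Lambda\ge2$. Choose $s_0\in(0,r]$ so that every $\xi\in\mathcal M$ with $|\xi|_A\le s_0$ lies in $\mathcal X$. Let $s_{k+1}=s_k^\Lambda$, so that $s_{k+1}\le s_k/2$. Define
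$$
\mathcal X_0=\mathcal X,\qquad \mathcal X_k=\{\xi\in\mathcal M:|\xi|_A\le s_k\}\quad(k\ge1).
$$
Let $\bar s_0=s_0+\max_{\mathcal X}|\xi|_A$, and let $\bar s_k=s_k$ for $k\ge1$. The numbers
$$
m_k:=\beta_0(2\bar s_k,0)+2\bar s_k
$$
decrease to zero.

Suppose that the stages and blocks of index less than $k$ have been defined, and that these stages have tolerances $\rho_0,\dots,\rho_{k-1}$. Let $n_k$ be the least positive integer for which $T_k:=n_k|B_{k-1}|$ satisfies
$$
\beta_0(2\bar s_0,T_k)\le s_{k+1}/2 . \tag{9}
$$
Set
$$
\mu_k=\min\{s_{k+1}/2,\ \rho_0,\dots,\rho_{k-1}\},\qquad \eta_k=\mu_ke^{-LT_k}/L. \tag{10}
$$
Let $S_k$ be the stage with candidate set $\mathcal X_k$ that Lemma 5.1 provides for $\eta=\eta_k$. Denote its tolerance by $\rho_k$ and its noise bound by $\sigma_k^*$. This defines $B_k$ through (4). Finally, define the positive nonincreasing sequences
$$
\sigma_k=\min_{j\le k}\min\{\sigma_j^*,\eta_j\},\qquad \epsilon_k=\min\{\sigma_k,\ \mu_ke^{-Lt_k}/L\}.
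$$

*Step 1: one block.* Suppose that $\sigma\le\sigma_k$ and that a copy of $B_k$ begins with $z\in\mathcal X_k^2$. We claim that
$$
|z|_A\le m_k\ \text{ throughout the block},\qquad |z|_A\le s_{k+1}\ \text{ at its end}. \tag{11}
$$
By Lemma 5.1(2), $|z|_A\le\bar s_k+\eta_k$ during the opening stage $S_k$. By Lemma 5.1(3), this stage ends within $\eta_k$ of some $z^0\in\mathcal Z$. Thus $|z^0|_A\le\bar s_k+2\eta_k\le2\bar s_k$.

The remainder of the block has duration $T_k$. By Lemma 4.3 and (10), the uncorrected continuation has innovation at most $\mu_k$ during this time. Every stage in the remainder has index $j<k$, and so has tolerance $\rho_j\ge\mu_k$. Applying Lemma 5.1(1) to these stages in turn shows that none of them makes a reset.

The solution is therefore the uncorrected one. Measuring $t$ from the end of $S_k$, it satisfies
$$
|z(t)|_A\le\beta_0(2\bar s_k,t)+\mu_k .
$$
Together with (9) and (10), this proves (11).

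*Step 2: all later times.* Suppose that $\sigma\le\sigma_k$ and $z(t_k)\in\mathcal X_k^2$. By (4) and (5), the schedule from time $t_k$ onwards consists of copies of $B_k$, separated only by possibly empty strings $S_jS_{j-1}\cdots S_{k+1}$.

Consider a copy that begins in $\mathcal X_k^2$. It ends with $|z|_A\le s_{k+1}$ by (11). The noise may be too large for the stages in the following string, but Lemma 5.1(2) still applies to any of them that begins in $\mathcal X^2$. Their candidate sets lie in $\mathcal X_{k+1}$. By induction along the string, they all begin in $\mathcal X^2$, and throughout the string
$$
|z|_A\le s_{k+1}+\sum_{j>k}\eta_j\le s_{k+1}+s_{k+2}\le s_k .
$$
Hence the next copy of $B_k$ also begins in $\mathcal X_k^2$.

It follows that the solution exists and satisfies $|z(t)|_A\le m_k$ for all $t\ge t_k$. The first copy of $B_k$ ends at $t_{k+1}$, so (11) also gives $z(t_{k+1})\in\mathcal X_{k+1}^2$. Since $z(0)\in\mathcal X_0^2$ and the $\sigma_k$ are nonincreasing, induction on $k$ yields
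$$
\sigma\le\sigma_k\ \text{ and }\ t\ge t_k\quad\Longrightarrow\quad|z(t)|_A\le m_k . \tag{12}
$$

*Step 3: small initial pairs.* Suppose that $\|z(0)\|\le\epsilon_k$ and $\sigma\le\epsilon_k$. Let $z^0$ be a point of $\mathcal Z$ nearest to $z(0)$. Then $|z(0)-z^0|\le\epsilon_k$ and $|z^0|_A\le\epsilon_k$. By Lemma 4.3, the uncorrected solution has innovation at most $\mu_k$ on $[0,t_k]$.

Only stages of index less than $k$ run in this interval, so no reset occurs. Hence $|z(t)|_A\le\beta_0(\epsilon_k,0)+\mu_k\le m_k$ on $[0,t_k]$. Combining this with (12),
$$
\sigma\le\epsilon_k\ \text{ and }\ \|z(0)\|\le\epsilon_k\quad\Longrightarrow\quad|z(t)|_A\le m_k\ \text{ for all }t\ge0. \tag{13}
$$

*Step 4: comparison functions.* Define
$$
\gamma_0(s)=\inf\{m_k: k=0\text{ or }s\le\epsilon_k\},\qquad \psi_0(t)=\min\{m_k:t_k\le t\}.
$$
For $\sigma\le\sigma_0$, statements (12) and (13) give
$$
|z(t)|_A\le\max\Big\{\gamma_0(\sigma),\ \min\{\gamma_0(\|z(0)\|),\psi_0(t)\}\Big\}.
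$$
The function $\gamma_0$ is bounded and nondecreasing, and it vanishes and is continuous at zero. It is therefore bounded above by some $\gamma\in\mathcal K$. The function $\psi_0$ is nonincreasing and tends to zero, so it is bounded above by a continuous function $\psi$ that decreases strictly to zero. Then (8) holds with $\beta(s,t)=\sqrt{\gamma(s)\psi(t)}$.

**Proof of item 3:** Take $Q$ from Lemma 5.1(4), and carry out the construction with $\Lambda=2Q$. All implied constants below are independent of $k$. We have $\log(1/s_k)=\Lambda^k\log(1/s_0)$.

Since $\beta_0$ is of exponential type, the minimality of $n_k$ in (9) gives $T_k\le|B_{k-1}|+O(\Lambda^k)$. Also $|B_k|\le T_k+1$. Hence $T_k$, $|B_k|$ and $t_{k+1}$ are all $O(\Lambda^k)$.

Let $x_k=\max_{j\le k}\log(1/\eta_j)$. From (10) and $\rho_j\ge\eta_j^Q$,
$$
x_k\le Qx_{k-1}+O(\Lambda^k).
$$
Since $Q=\Lambda/2$, it follows that $x_k=O(\Lambda^k)$. Using $\sigma_j^*\ge\eta_j^Q$, we also obtain $\log(1/\epsilon_{k+1})=O(\Lambda^k)$.

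On the other hand, $m_k\le C\exp(-\Lambda^k/C)$ for some constant $C$. If $t_k\le t<t_{k+1}$, then $t=O(\Lambda^k)$, and so $\psi_0(t)\le Me^{-\lambda t}$ for suitable $M,\lambda>0$. If $\epsilon_{k+1}<s\le\epsilon_k$, then $\log(1/s)=O(\Lambda^k)$, and so $\gamma_0(s)\le Ms^a$ for suitable $M,a>0$. Since $\gamma_0$ is bounded, enlarging $M$ extends this bound to all $s\ge0$. Using these two bounds as $\psi$ and $\gamma$ in Step 4 proves the claim. ∎

Detectability of the loop can often be verified without computing $\mathcal Z$. A plant on $\mathbb R^n$ is *input-output-to-state stable* [18] if there are $\beta_1\in\mathcal{KL}$ and $\gamma_1\in\mathcal K$ such that every noise-free solution satisfies
$$
|\xi(t)|\le\beta_1(|\xi(0)|,t)+\gamma_1\Big(\sup_{[0,t]}|u|+\sup_{[0,t]}|y|\Big) \tag{14}
$$
on its interval of existence. This property concerns only the size of the state. It does not require that any two distinct states can be told apart.

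**Corollary 6.2.** *Let $\mathcal M=\mathbb R^n$ and $A=\{0\}$. Let the plant be analytic and input-output-to-state stable, with $h(0)=0$. Let $\kappa$ be any analytic feedback with $\kappa(0)=0$ that makes the origin asymptotically stable, and let $\mathcal X$ be any compact neighbourhood of the origin in its basin. Then the conclusion of Theorem 6.1(2) holds.*

*Proof.* Along a solution of (2) starting in $\mathcal Z$, the estimate follows the state feedback dynamics. Thus $u=\kappa(\hat\xi)$ and $y=h(\hat\xi)$ obey a $\mathcal{KL}$ bound in $(|z(0)|,t)$. By (14), $|\xi(t)|$ is bounded by a class $\mathcal K$ function of $|z(0)|$, so the solution exists for all time. Applying (14) again on $[t/2,t]$ gives (3). ∎

**Remark 6.3.** Analyticity cannot be weakened to smoothness in Theorem 6.1. Take $\dot\xi=\xi+u$, $\kappa(\xi)=-2\xi$ and $A=\{0\}$. Let $h$ be smooth and zero on $[-1,1]$, with $|h(\xi)|\to\infty$ as $|\xi|\to\infty$. Under (2), $\hat\xi\to0$ while $\xi-\hat\xi$ is multiplied by $e^t$. Hence $\mathcal Z$ is the diagonal and (3) holds. However, if $\hat\xi(0)=0$ and $\xi(0)\ne0$ is arbitrarily small, the internal model property keeps $\hat\xi=0$ until $|\xi|=1$. No observer gives stability.

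**Remark 6.4.** The theorem also fails if the controller must be continuous and time-invariant and must stabilise an equilibrium. The plant $\dot\xi=u$, $y=\xi^2$ with $\kappa(\xi)=-\xi$ satisfies Corollary 6.2. Yet no continuous time-invariant dynamic output feedback stabilises its origin, even locally [10, 12].

### 6.1 Implementation of the Observer

The proof uses Lemma A.1 only through $q+1$ equally spaced measurements in each step, so the fit may be tested on these samples alone. The input during a stage is determined by the finite list of candidates. Each stage therefore needs finitely many stored numbers.

If an accuracy of $m_k$ is sufficient, the schedule may be truncated by repeating $B_k$ indefinitely from time $t_k$. The result is an eventually periodic sampled-data observer, for which (12) still holds. The unbounded hierarchy of stages is needed only for exact convergence. The main computational cost is finding a fitting point, which is in general a nonconvex feasibility problem.

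## 7 Application to Inertial Navigation

Consider a multirotor whose inner loops impose the gyroscope reading $\Omega\in\mathbb R^3$ and the rate of change $\alpha\in\mathbb R$ of the logarithmic thrust $\ell$. Its attitude $R\in\mathbf{SO}(3)$, velocity $v$ and position $p$ obey
$$
\dot R=R(\Omega-b)^\times,\qquad \dot v=e^{\ell}Rc+g+d,\qquad \dot p=v,\qquad \dot\ell=\alpha, \tag{15}
$$
where $g$ is gravity. The constant vectors $b,c,d\in\mathbb R^3$ are unknown. The vector $b$ is the gyroscope bias, $c$ encodes the mass and the direction of thrust in the sensor frame, and $d$ is a wind force per unit mass.

The parameters lie in a known compact semialgebraic set $\Theta$, of any size, on which $c\ne0$ and $g+d\ne0$. The state is
$$
\xi=(R,v,p,\ell,b,c,d)\in\mathcal M=\mathbf{SO}(3)\times\mathbb R^7\times\Theta .
$$
Write $f=e^\ell Rc$ and $x=(p,v,f+g+d)$, so that $x=(p,\dot p,\ddot p)$ along (15). The target is the compact *hover set* $A=\{\xi\in\mathcal M:x=0\}$.

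We assume that the sensor map $h$ is analytic and determines the distance to the set-point:
$$
h(\xi)=h(\hat\xi)\quad\Longrightarrow\quad|p|=|\hat p|. \tag{16}
$$
Each of the following satisfies (16):

- GNSS position, $h=p$;
- a single squared range to a beacon at the set-point, $h=|p|^2$;
- an altitude measurement together with the squared range to a beacon directly below the set-point.

Adding further analytic sensors preserves (16). With GNSS alone, the heading is unobservable in hover. With either of the other two suites in still air, rotating the whole motion about the vertical through the beacon changes no measurement. In those cases no input makes the system observable.

One possible feedback is the usual linearising law
$$
J=-p-3v-3(f+g+d),\qquad \alpha=\frac{f^\top J}{|f|^2},\qquad \Omega=b+\frac{R^\top(f\times J)}{|f|^2}, \tag{17}
$$
which is analytic on a neighbourhood of $\mathcal M$. It depends on the full attitude and on all the unknown parameters.

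**Theorem 7.1.** *Consider the vehicle (15) with an analytic sensor map satisfying (16).*

1. *Let $\kappa$ be any analytic state feedback that makes $A$ asymptotically stable in $\mathcal M$, and let $\mathcal X$ be a compact neighbourhood of $A$ in its basin. Then the loop is detectable on $\mathcal X$, and an observer achieves (8) for all sufficiently small noise.*
2. *The feedback (17) makes $A$ asymptotically stable. For each value of $(b,c,d)$, the complement of its basin has measure zero. Every compact subset of the basin is contained in a set $\mathcal X$ for which an observer achieves*
$$
|\xi(t)|_A\le M\|z(0)\|^ae^{-\lambda t}+M\sigma^a
$$
*for all $z(0)\in\mathcal X^2$ and $\sigma\le\sigma_0$. The observer and the constants $M,a,\lambda,\sigma_0>0$ depend on $\mathcal X$.*

*Proof.* On any subset of $\mathcal M$ where $\ell$ is bounded, there is a constant $C$ such that
$$
|x|/C\le|\xi|_A\le C|x|. \tag{18}
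$$
The first inequality holds because $x$ is Lipschitz in $\xi$ for bounded $\ell$ and vanishes on $A$. For the second, set $p$ and $v$ to zero, add $\log(|g+d|/|f|)$ to $\ell$, and apply to $R$ a smallest rotation that aligns $f$ with $-(g+d)$. The resulting point lies in $A$. Each change is at most $C|x|$, since $|f|$ and $|g+d|$ are bounded away from zero.

Differentiating $f$ along (15) gives
$$
\dddot p=\dot f=\alpha f+\big(R(\Omega-b)\big)\times f. \tag{19}
$$

**Proof of item 1:** Consider a solution of (2) with $z(0)\in\mathcal Z$. All constants below are uniform over such solutions. The estimate follows the state feedback dynamics, so for some $\beta_1\in\mathcal{KL}$,
$$
|\hat\xi(t)|_A\le\omega(t):=\beta_1(|z(0)|_A,t).
$$
In particular, $\hat\xi$ and the input are bounded. The true solution of (15) then exists for all time.

The difference $\ell-\hat\ell$ is constant, so $\ell$ is bounded. By (19), $|\dddot p|\le C$. By (16),
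$$
|p(s)|=|\hat p(s)|\le\omega(t)\qquad\text{for all }s\ge t.
$$
If $\omega(t)>0$, apply Lemma A.1 to $p$ on $[t,t+\tau]$ with $q=2$ and $\tau=\omega(t)^{1/3}$. Since $\omega$ is bounded, this yields $|x(t)|\le C\omega(t)^{1/3}$. The same bound is immediate if $\omega(t)=0$. By (18), condition (3) holds with
$$
\beta_0=C\beta_1^{1/3}. \tag{20}
$$
Theorem 6.1(2) now applies.

**Proof of item 2:** Substitute (17) into (19) and use $(f\times J)\times f=|f|^2J-(f^\top J)f$. This gives $\dddot p=J$, that is,
$$
\left(\tfrac{\mathrm d}{\mathrm dt}+1\right)^3p=0 .
$$
Hence $|x(t)|\le Ce^{-t/2}|x(0)|$.

Since $e^\ell=|f|/|c|$, the solution of (15) exists for as long as $f=\ddot p-g-d$ is nonzero along this linear motion. If $|x(0)|$ is small, then $|f|$ stays close to $|g+d|$. By (18), $A$ is asymptotically stable. Its basin consists of the states whose linear motion never reaches $f=0$.

Fix the parameters. The initial values $(p,v,f)\in\mathbb R^9$ that do reach $f=0$ form a smooth image of $[0,\infty)\times\mathbb R^6$, and this image has measure zero. The map $(R,v,p,\ell)\mapsto(p,v,f)$ is a submersion, so the complement of the basin also has measure zero.

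Given a compact subset of the basin, cover its union with $A$ by finitely many open balls whose closures meet $\mathcal M$ only inside the basin. Let $\mathcal X$ be the intersection of $\mathcal M$ with the union of these closed balls. This is a compact semialgebraic neighbourhood of $A$.

The state feedback trajectories from $\mathcal X$ are uniformly bounded, so (18) allows the choice $\beta_1(s,t)=Cse^{-t/2}$. The function (20) is then of exponential type, and Theorem 6.1(3) completes the proof. ∎

**Remark 7.2.** Theorem 7.1 does not assert that the attitude or the parameters are identified. With a single range, even the estimated position may differ from the true one during the approach. The vehicle reaches hover because the observer finds an estimate whose own commands do not expose its errors, and by (16) any such estimate predicts the correct distance to the set-point.

## 8 Conclusion

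This paper characterises the analytic state feedbacks that can be implemented with an observer for an analytic plant on a prescribed compact set. The only obstruction is a failure of uniform asymptotic stability among the motions that generate no innovation. When there is no such failure, a hierarchy of brief correction stages gives asymptotic stability and robustness to small noise of unknown level. For a rate-controlled multirotor, this removes the need for heading information and persistent excitation in hover, even with a biased gyroscope and a single range measurement.

Several questions remain open. The construction is semi-global, its constants are conservative, and it has not been tested numerically. It would be useful to find fitting problems that can be solved in closed form, and the synchronous models of [1, 2] are natural candidates. It is also unknown whether the characterisation extends to an analytic plant with a piecewise analytic feedback, such as one with hard saturation.

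## Appendix A: Lemmas and Proofs

The following is a standard inequality of Landau–Kolmogorov type.

**Lemma A.1.** *Let $q\ge1$ and $\tau>0$, and let $\phi$ be a vector-valued $C^{q+1}$ function on $[0,\tau]$. Suppose that $|\phi^{(q+1)}|\le M$ on $[0,\tau]$ and that $|\phi(i\tau/q)|\le\rho$ for $i=0,\dots,q$. Then*
$$
|\phi^{(j)}(0)|\le C_q\,\tau^{-j}\big(\rho+M\tau^{q+1}\big),\qquad j=0,\dots,q,
$$
*where $C_q$ depends only on $q$.*

*Proof.* Let $P(s)=\sum_{j\le q}\phi^{(j)}(0)\tau^js^j/j!$. Taylor's theorem gives $|P(s)-\phi(\tau s)|\le M\tau^{q+1}$ for $s\in[0,1]$. Hence $|P(i/q)|\le\rho+M\tau^{q+1}$ for each $i$. By Lagrange interpolation, each coefficient of $P$ is a linear combination of these $q+1$ values, with weights that depend only on $q$. ∎
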